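# SHARP LIMITS ON THE PASS@K DROP OF A BAYESIAN LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

During finetuning, the Pass@k of a reasoning model often falls while its Pass@1 rises, and the usual explanation is overconfidence. We determine how large the drop can be when that explanation is unavailable. We consider questions with one correct answer and a *Bayesian learner*, whose checkpoints are exact posteriors of the answer given more and more information. Its Pass@k can fall by up to $0.0749\ldots$, and all its drops together sum to less than $e^{-2}$. These bounds hold for every $k$ and are optimal as $k$ and the number of answers grow. They follow from a characterization, in the same limit, of all Pass@k training curves of such learners. We also bound the remedies. No independent sampler that uses the same information as a posterior can raise its Pass@k by more than $0.1303\ldots+1/(ek)$, and weight interpolation attains the constant in the limit. Finally, for arbitrary checkpoints with finite log-loss, a drop above this last threshold implies that mixing in the earlier checkpoint lowers the test log-loss.

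## 1 INTRODUCTION

A reasoning model paired with a verifier is judged by Pass@k, the chance that $k$ independent rollouts contain the correct answer. Supervised finetuning (SFT) can lower this quantity while raising Pass@1 (Cobbe et al., 2021). The paper *Assessing Diversity Collapse in Reasoning* (Anonymous; ADC below) links the drop to a bimodal ground truth confidence and to falling answer diversity. It attributes these effects to miscalibration, as do Chen et al. (2025) and Dang et al. (2025) in terms of overconfidence. ADC also finds that weight interpolation removes the drop, and that standard decoders trail a top-$k$ oracle by 10–20 points. Its bound on Pass@k, in terms of the mean and variance of Pass@1, concerns one model at a time. It leaves open how far Pass@k can fall when learning works perfectly, and how much a remedy can then recover.

In this paper, we answer both questions for tasks with one correct answer, with constants that are optimal as $k\to\infty$. First, we give a one-parameter SFT problem in which the drop, the bimodality and the loss of answer diversity all occur, although the model is never overconfident (Table 1). Our main result then identifies the limiting Pass@k curves of Bayesian learners. They are exactly the sequences $1-\mathbb E e^{-1/Y_t}$ with $Y$ a nonnegative supermartingale. From this we obtain the largest drop from each starting value, and the largest total of any $m$ drops. Next, we determine how much independent sampling and the top-$k$ oracle can gain over a posterior. Finally, we turn the bounds into tests that apply to arbitrary checkpoints. The general principle that information can hurt a suboptimal decision rule is known (Appendix A). To our knowledge, the characterization and the sharp bounds on the drop and its repair are new.

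| Weight | Log-loss | Pass@1 | Pass@50 | Var$(\rho)$ | Distinct answers in 50 rollouts |
|---|---|---|---|---|---|
| $0$ (calibrated) | 2.64 | 7.1% | 97.5% | 0 | 13.7 |
| $w^*/2$ (underconfident) | 1.61 | 25.0% | 98.2% | 0.014 | 13.1 |
| $w^*$ (calibrated) | 1.24 | 55.3% | 90.5% | 0.100 | 9.3 |

Table 1: **Pass@k drops without overconfidence.** Expected values along population gradient flow in the model of Section 3, with $A=14$ and $\pi=0.74$. Here $\rho$ is the probability given to the correct answer.

## 2 PASS@K OF A BAYESIAN LEARNER

A random test question has one correct answer $y$ in a finite set $\mathcal A$. A *model* $Q$ is a random probability vector on $\mathcal A$. It is the distribution of the final answer on that question, marginalized over rollouts under a given decoding strategy. Its ground truth confidence is $\rho=Q(y)$, its log-loss is $-\mathbb E\ln\rho$, and

$$\mathrm{Err}_k(Q)=1-\text{Pass@}k(Q)=\mathbb E(1-\rho)^k. \tag{1}$$

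The *top-$k$ oracle* submits the $k$ most likely answers under $Q$.

A **Bayesian learner** is a sequence of models $P_0,\dots,P_T$ such that

$$P_t(a)=\Pr(y=a\mid\mathcal F_t)\quad\text{for some }\sigma\text{-fields }\mathcal F_0\subseteq\dots\subseteq\mathcal F_T. \tag{2}$$

Here $\mathcal F_t$ is what checkpoint $t$ has extracted from the question and the training data. Equivalently, $\Pr(y=a\mid P_0,\dots,P_t)=P_t(a)$. Each checkpoint is thus calibrated, and it has forgotten nothing useful that an earlier checkpoint reported. Calibration alone gives no bound on the drop, because a model that knows $y$ could be followed by one that knows nothing.

Jensen's inequality shows that such a learner improves on most metrics (proof in Appendix B).

**Proposition 2.1.** *Along a Bayesian learner, log-loss is nonincreasing, while Pass@1 and the success rate of the top-$k$ oracle are nondecreasing. The expected number of distinct answers in $n$ rollouts is nonincreasing and equals*

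$$n-\sum_{j=1}^{n-1}\text{Pass@}j(P_t).$$

For a calibrated model, lower answer diversity is therefore the same thing as a higher *average* Pass@j. A single Pass@k behaves differently.

## 3 DROP OF PASS@K WITHOUT OVERCONFIDENCE

Let $y$ be uniform on $A$ answers. The model sees one feature of the question, a *hint* $h$. The hint equals $y$ with probability $\pi\in(1/A,1)$ and is otherwise uniform on the wrong answers. We train the softmax model

$$Q_w(a)\propto\exp(w\,\mathbf 1\{a=h\})$$

by gradient flow on the population log-loss, starting from $w=0$. Let $w^*=\ln\frac{\pi(A-1)}{1-\pi}$.

**Proposition 3.1.** *The weight increases and converges to $w^*$. Along the way, log-loss decreases, Pass@1 increases, and the confidence $Q_w(h)$ stays below the hint's accuracy $\pi$. The pair $(Q_0,Q_{w^*})$ is a Bayesian learner.*

*Fix $0<v<u$ and $\lambda\in(0,1)$, and take $A=\lceil k/u\rceil$ and $\pi=1-v/u$. As $k\to\infty$,*

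$$\mathrm{Err}_k(Q_0)\to e^{-u},\qquad \mathrm{Err}_k(Q_{\lambda w^*})\to\frac vu e^{-u},\qquad \mathrm{Err}_k(Q_{w^*})\to\frac vu e^{-v}. \tag{3}$$

The proof is in Appendix C.

**Why information hurts.** Before training, $k$ rollouts nearly exhaust the candidates. After training, $\rho$ is bimodal: it is large when the hint is right and about $v/k$ when the hint is wrong. The first group of questions gains little, since it was almost always solved already. The second group loses a great deal, since most rollouts now repeat the hint. With $v=1$ and $u\approx3.513$, the drop tends to $1/(eu)-e^{-u}\approx0.0749$.

**The role of many answers.** Every posterior on $A$ answers has $\mathrm{Err}_k\le(A-1)/k$ (Appendix B). A drop of constant size between posteriors therefore needs $\Omega(k)$ answers. In a binary problem, such as the Gaussian mixture that ADC uses to illustrate SFT, it is at most $1/k$.

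## 4 THEORETICAL LIMITS OF THE DROP

In this section $k\ge2$, since Pass@1 never drops. Define

$$\phi(z)=e^{-1/z}\ \ (z>0),\qquad\phi(0)=0.$$

All proofs are in Appendix D.

**Which training curves are possible.** A Bayesian learner moves in a simplex of arbitrarily high dimension. Its Pass@k is nevertheless described by one scalar process.

**Theorem 4.1 (Characterization of Pass@k Curves).**

1. *For every Bayesian learner and every $k\ge2$, there is a nonnegative supermartingale $Y_0,\dots,Y_T$ with $\mathrm{Err}_k(P_t)=\mathbb E\phi(Y_t)$ for all $t$.*
2. *For every nonnegative supermartingale $Y_0,\dots,Y_T$, there are Bayesian learners $P^{(k)}$, on answer sets that depend on $k$, with $\mathrm{Err}_k(P^{(k)}_t)\to\mathbb E\phi(Y_t)$ for all $t$ as $k\to\infty$.*

The function $\phi$ is convex on $[0,\frac12]$ and concave afterwards. Its convex part is the source of every drop.

**Two checkpoints.** Let $c\approx3.318$ be the unique root above $1$ of $e^c=ec^2-c+1$, and put $r=e^{c-1}/c^2\approx0.9225$. Set $\Psi(0)=0$ and

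$$\Psi(\varepsilon)=\begin{cases}\dfrac1{e\ln(1/\varepsilon)},&0<\varepsilon\le e^{-c},\\[2mm] 1-r(1-\varepsilon),&e^{-c}\le\varepsilon\le1.\end{cases}$$

**Theorem 4.2 (Largest Drop from Each Starting Value).** *For every Bayesian learner and all $s<t$,*

$$\mathrm{Err}_k(P_t)\le\Psi\big(\mathrm{Err}_k(P_s)\big)\qquad\text{and}\qquad\text{Pass@}k(P_t)\ge r\cdot\text{Pass@}k(P_s).$$

*For every $\varepsilon\in(0,1)$, there are two-checkpoint Bayesian learners whose errors tend to $(\varepsilon,\Psi(\varepsilon))$ as $k\to\infty$.*

A Bayesian learner thus keeps more than 92.2% of its Pass@k. Its error, however, can grow by an unbounded factor. For large $k$, an error of one in a million can become 2.6% through correct updating alone.

**Repeated drops.** Pass@k can recover and then fall again. Set $D_0=0$, and define $b_m\in[1,2)$, $u_m>2$ and $D_m$ in turn by

$$(b_m-1)e^{-b_m}=D_{m-1},\qquad u_m^2e^{-u_m}=b_m^2e^{-b_m},\qquad D_m=(u_m-1)e^{-u_m}. \tag{4}$$

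Numerically, $D_1\approx0.0749$, $D_2\approx0.101$ and $D_3\approx0.113$.

**Theorem 4.3 (Largest Total Drop).** *For every Bayesian learner and all times $s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m$,*

$$\sum_{i=1}^m\big[\text{Pass@}k(P_{s_i})-\text{Pass@}k(P_{t_i})\big]\le D_m.$$

*For each $m$, the supremum of the left side over learners and times tends to $D_m$ as $k\to\infty$. The constants $D_m$ increase strictly to $e^{-2}$.*

In particular, the hint model is asymptotically the worst case for a single drop.

## 5 LIMITS OF DECODING AND WEIGHT INTERPOLATION

We next ask how much can be gained by changing a model that is already a posterior. Let $P(a)=\Pr(y=a\mid\mathcal F)$, and let $Q$ be any $\mathcal F$-measurable model. When $\mathcal F$ contains the token probabilities, this covers temperature, top-k, nucleus and min-p sampling, even if tuned for each question. It also covers every checkpoint and weight interpolation whose output is determined by $\mathcal F$. Define

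$$\gamma=\max_{0<v<u}\frac vu\,(e^{-v}-e^{-u})\approx0.1303,\qquad\gamma_k=\gamma+\frac1{ek}.$$

The proofs for this section and the next are in Appendix E.

**Theorem 5.1 (Largest Gain over a Posterior).** *For such $P$ and $Q$, and every $k\ge1$,*

$$\text{Pass@}k(Q)-\text{Pass@}k(P)\le\gamma_k. \tag{5}$$

*Moreover,*

$$\sum_{k\ge1}\frac1k\big[\text{Pass@}k(Q)-\text{Pass@}k(P)\big]_+\le\frac1e. \tag{6}$$

*Neither $\gamma$ in (5) nor $1/e$ in (6) can be lowered. Each is approached by hint models with $P=Q_{w^*}$ and the weight interpolation $Q=Q_{w^*/2}$.*

The sum in (6) is a discrete version of the area on which one Pass@k curve lies above the other, plotted against $\ln k$.

Inequality (5) also limits the drop when only the *final* checkpoint is a posterior. Suppose SFT converges to the true conditional law of the answer given the features that its checkpoints use. Then the drop from peak to limit is at most $\gamma_k$. It can exceed $D_1$, as in Table 1, because the peak may be underconfident.

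**The oracle.** The top-$k$ oracle never repeats an answer, so it can gain more. A hidden-label argument shows that its advantage may be out of reach even for adaptive decoders.

**Proposition 5.2.** *For a posterior $P$, the top-$k$ oracle exceeds $\text{Pass@}k(P)$ by at most $(k/(k+1))^{k+1}<1/e$.*

*Conversely, for every $k\ge2$ and $\delta>0$, there is a random autoregressive model whose answer marginal is the posterior of $y$ given the whole model, with the following property. Consider any adaptive decoder that learns about the model only through next-token queries, queries at most $k$ complete traces, and submits $k$ guesses. It trails the oracle by at least $(1-1/k)^k-\delta$.*

For $k=2,4,8$, the value $(1-1/k)^k$ is about 25, 32 and 34 points. An oracle gap of the size reported in ADC therefore does not by itself show that a better decoder with $k$ rollouts exists.

## 6 ARBITRARY CHECKPOINTS

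Real checkpoints need not be Bayesian. For any two models $Q_0,Q_1$, let

$$P_0=\Pr(y\in\cdot\mid Q_0),\qquad P_1=\Pr(y\in\cdot\mid Q_0,Q_1),\qquad\eta_i=\mathbb E\,\mathrm{TV}(Q_i,P_i).$$

Thus $\eta_0$ measures miscalibration, and $\eta_1$ measures miscalibration together with forgetting.

**Theorem 6.1 (What a Large Drop Implies).** *For any two models and every $k\ge1$,*

$$\eta_0+\eta_1\ge r\cdot\text{Pass@}k(Q_0)-\text{Pass@}k(Q_1). \tag{7}$$

*Suppose also that $Q_1$ has finite log-loss and that $\Delta=\text{Pass@}k(Q_0)-\text{Pass@}k(Q_1)>\gamma_k$. Put $\lambda=(\Delta-\gamma_k)/(1-\gamma_k)$. Then the output mixture $\lambda Q_0+(1-\lambda)Q_1$ improves on the log-loss of $Q_1$ by at least*

$$\Delta\ln\frac\Delta{\gamma_k}+(1-\Delta)\ln\frac{1-\Delta}{1-\gamma_k}>0. \tag{8}$$

These tests need only two Pass@k values. As an illustration, we take the values reported by Chen et al. (2025, Table 1) for Llama-3-8B on MATH as exact.

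- Pass@4k falls from 82.5% to 79.2% between epochs 1 and 3. This is within Theorem 4.2, whose floor is 76.1%.
- Pass@256 falls from 65.2% to 44.5% between epochs 1 and 4. No Bayesian learner can do this. It forces $\eta_0+\eta_1\ge0.156$, and mixing in the first checkpoint must lower the answer log-loss by at least $0.02$ nats.

## 7 CONCLUSION

A falling Pass@k, a bimodal ground truth confidence and fewer distinct answers can all result from correct learning. With one correct answer per question, such learning accounts for at most about 7.5 points in one drop and 13.5 points in total. Larger drops prove miscalibration or forgetting. Our results concern distributions of final answers, and they do not dispute the collapse of reasoning traces measured in ADC. The exact optimal constants for fixed $k$ remain open, as does the case of several correct answers.

## REFERENCES

Anonymous. Assessing diversity collapse in reasoning. Paper under double-blind review.

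A. Barakat, S. Chakraborty, K. Pahwa, and A. S. Bedi. Prompt interference in LLM post-training: Why Pass@k optimization can degrade Pass@1. arXiv:2602.21189, 2026.

R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5, 1980.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

F. Chen, A. Raventós, N. Cheng, S. Ganguli, and S. Druckmann. Rethinking fine-tuning when scaling test-time compute: Limiting confidence improves mathematical reasoning. arXiv:2502.07154, 2025.

K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.

X. Dang, C. Baek, K. Wen, Z. Kolter, and A. Raghunathan. Weight ensembling improves reasoning in language models. arXiv:2504.10478, 2025.

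I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

M. Grabchak, E. Marcon, G. Lang, and Z. Zhang. The generalized Simpson's entropy is a measure of biodiversity. *PLoS ONE*, 12, 2017.

S. Iqbal and T. Rainforth. Designing experiments for external decision makers. arXiv:2610.22032, 2026.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101, 2011.

J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35, 1956.

M. Y. Li, A. Zhan, K. Gandhi, N. D. Goodman, and E. B. Fox. QuasiMoTTo: Quasi-Monte Carlo test-time scaling. arXiv:2607.01179, 2026.

Y. Liu. There is no free lunch in RLVR: Every pass@1 gain has a pass@k price. arXiv:2610.39295, 2026.

N. Papagiannis, A. Grama, and W. Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.

F. Tajwar et al. Maximum likelihood reinforcement learning. Preprint, 2026.

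I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

## A LITERATURE REVIEW

### A.1 Pass@k during Finetuning and Decoding

The closest work on finetuning, after ADC, is by Chen et al. (2025). They show that cross-entropy training can be misaligned with Pass@k, and they bound the confidence of Pass@k-optimal policies. It is therefore already understood that the posterior need not be the best sampler. Theorem 5.1 gives the worst-case size of this loss.

Dang et al. (2025) develop the bias–variance bound and the interpolation experiments further. Barakat et al. (2026) study conflicts between the gradients of Pass@k and Pass@1, and Liu (2026) studies crossings of Pass@k curves under reinforcement learning. On the decoding side, Papagiannis et al. (2026) derive the optimal sampler under entropy and cross-entropy constraints. Li et al. (2026) study correlated rollouts with fixed marginals, which fall outside Theorem 5.1.

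### A.2 The Value of Information

Information never hurts a Bayes-optimal decision maker (Blackwell, 1953). For a fixed rule, it can hurt exactly when the posterior risk is not concave; see Iqbal and Rainforth (2026, Proposition 2). For $k$ posterior draws, the risk is $\sum_aP(a)(1-P(a))^k$. This is the expected missing mass of Good (1953), also studied as a diversity index (Grabchak et al., 2017). The identity in Proposition 2.1 is the classical relation between missing mass and the number of observed species. The concavity criterion decides whether a drop exists. Theorems 4.1–4.3 determine its size and its possible course over time.

We use several established ideas. Lemma B.1 is the likelihood-ratio supermartingale, which appears as a prior-to-posterior ratio in Waudby-Smith and Ramdas (2020). Concave envelopes are the standard way to optimize over information (Kamenica and Gentzkow, 2011), and our potentials follow the method of Burkholder (1984). Inequality (11) is the competitive optimality condition of Bell and Cover (1980). The mixture in (8) is a Kelly (1956) bet. Tajwar et al. (2026) also use the expansion of log-likelihood in Pass@k terms that underlies (6).

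## B BASIC PROPERTIES OF BAYESIAN LEARNERS

Write $\rho_t=P_t(y)$, which is positive almost surely.

*Proof of Proposition 2.1.* The vector $P_t$ is a martingale. Conditioning on $\mathcal F_t$ shows that log-loss, Pass@1 and oracle success are the expectations of

$$-\sum_aP_t(a)\ln P_t(a),\qquad\sum_aP_t(a)^2,\qquad\max_{|S|\le k}P_t(S).$$

The first function is concave and the other two are convex. The expected number of distinct answers is

$$\mathbb E\sum_a\big[1-(1-P_t(a))^n\big]=\sum_{j=0}^{n-1}\mathbb E\sum_aP_t(a)(1-P_t(a))^j=1+\sum_{j=1}^{n-1}\mathrm{Err}_j(P_t).$$

The function on the left is concave in $P_t$. Jensen's inequality gives all four monotonicity claims. □

**Lemma B.1 (Odds against the Truth).** *The odds $O_t=(1-\rho_t)/\rho_t$ form a nonnegative supermartingale for the filtration $\mathcal F_t\vee\sigma(y)$, and $\mathbb EO_t\le|\mathcal A|-1$.*

*Proof.* Let $s\le t$, $B\in\mathcal F_s$ and $a\in\mathcal A$. Almost surely, $P_s(a)=0$ implies $P_t(a)=0$. Hence

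$$\mathbb E\frac{\mathbf 1_B\mathbf 1\{y=a\}}{\rho_t}=\Pr(B,\,P_t(a)>0)\le\Pr(B,\,P_s(a)>0)=\mathbb E\frac{\mathbf 1_B\mathbf 1\{y=a\}}{\rho_s}.$$

Every event of $\mathcal F_s\vee\sigma(y)$ is a disjoint union of events of the form $B\cap\{y=a\}$, so $1/\rho_t$ is a supermartingale. Taking $B$ to be the whole space and summing over $a$ gives $\mathbb E[1/\rho_t]\le|\mathcal A|$. □

Since $kp(1-p)^{k-1}\le1$ for $p\in[0,1]$, we have $(1-\rho_t)^k\le O_t/k$. This gives the bound $\mathrm{Err}_k\le(|\mathcal A|-1)/k$ used in Section 3.

## C SFT IN THE HINT MODEL

*Proof of Proposition 3.1.* Let $q(w)=Q_w(h)=e^w/(e^w+A-1)$. The log-loss is $-\pi w+\ln(e^w+A-1)$, so gradient flow is

$$\dot w=\pi-q(w).$$

The function $q$ is smooth and strictly increasing, with $q(0)=1/A<\pi=q(w^*)$. Hence $w$ increases to $w^*$, the loss decreases, and $q(w)<\pi$ at all finite times.

Pass@1 equals $\pi q+(1-\pi)(1-q)/(A-1)$, which increases with $q$ because $\pi>1/A$. By Bayes' rule, $Q_{w^*}$ is the posterior given $h$, and $Q_0$ is the prior.

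For the limits, we use

$$\mathrm{Err}_k(Q_w)=\pi(1-q)^k+(1-\pi)\Big(1-\frac{1-q}{A-1}\Big)^k. \tag{9}$$

- At $w=0$, this equals $(1-1/A)^k$, which tends to $e^{-u}$.
- At $w=w^*$, the first term vanishes in the limit, and $k(1-q)/(A-1)\to v$.
- At $w=\lambda w^*$, we have $q=\Theta(k^{\lambda-1})$ because $e^{w^*}=\Theta(k)$. Thus $kq\to\infty$ and $k(1-q)/(A-1)\to u$.

These three cases give (3). □

## D THEORY OF THE DROP

**Overview.** We first prove both directions of Theorem 4.1. We then construct concave potentials for scalar supermartingales and use them to prove Theorems 4.2 and 4.3.

### D.1 Proof of Theorem 4.1

**From learners to supermartingales.** Let $G$ have the Gamma distribution with shape $k$ and scale $1$, independently of everything else. Then $\mathbb Ee^{-\theta G}=(1+\theta)^{-k}$ for $\theta\ge0$, and $\mathbb E[1/G]<\infty$ because $k\ge2$.

By Lemma B.1, $Y_t=O_t/G$ is a nonnegative supermartingale for $\mathcal F_t\vee\sigma(y,G)$. When $O_t>0$,

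$$\mathbb E[\phi(Y_t)\mid O_t]=\mathbb E[e^{-G/O_t}\mid O_t]=(1+1/O_t)^{-k}=(1-\rho_t)^k.$$

When $O_t=0$, both $\phi(Y_t)$ and $(1-\rho_t)^k$ vanish. Taking expectations proves part 1.

**From finite supermartingales to learners.** Suppose first that $Y$ is a supermartingale for a filtration of finite $\sigma$-fields. The atoms of positive probability at times $0,\dots,T$ form a forest, with all leaves at depth $T$. A node $\alpha$ has a probability $p_\alpha$ and a value $z_\alpha$ of $Y$. At each internal node, the supermartingale property reads

$$\sum_{\beta\text{ child of }\alpha}p_\beta z_\beta\le p_\alpha z_\alpha.$$

Let $\ell_\alpha\ge1$ be the number of leaves in the subtree rooted at $\alpha$, and put

$$N_\alpha=\lfloor kp_\alpha z_\alpha\rfloor+\ell_\alpha.$$

A sum of floors is at most the floor of the sum, so the children of $\alpha$ satisfy $\sum_\beta N_\beta\le N_\alpha$.

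We now assign a shortlist of answers to each node.

1. Give the roots disjoint sets $S_\alpha$ of sizes $N_\alpha$. Their union is $\mathcal A$.
2. Recursively and independently, give the children of $\alpha$ a uniformly random family of disjoint subsets $S_\beta\subseteq S_\alpha$ of sizes $N_\beta$.
3. Independently of these sets, draw a leaf $\omega$ with probability $p_\omega$. Then draw $y$ uniformly from $S_\omega$.

Let $\mathcal F_t$ be generated by all shortlists at depths at most $t$. The learner is not told which leaf was drawn.

Condition on $\mathcal F_t$ and on $\omega$, and let $\alpha$ be the ancestor of $\omega$ at depth $t$. The remaining construction is invariant under permutations of $S_\alpha$, so $y$ is uniform on $S_\alpha$. The sets at depth $t$ are disjoint, and $\omega$ is independent of $\mathcal F_t$. Therefore $P_t(a)=p_\alpha/N_\alpha$ for $a\in S_\alpha$, and

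$$\mathrm{Err}_k(P_t)=\sum_{\alpha\text{ at depth }t}p_\alpha\Big(1-\frac{p_\alpha}{N_\alpha}\Big)^k.$$

If $z_\alpha>0$, then $kp_\alpha/N_\alpha\to1/z_\alpha$. If $z_\alpha=0$, then $p_\alpha/N_\alpha$ is a positive constant. In both cases the summand tends to $p_\alpha\phi(z_\alpha)$, as required.

**General supermartingales.** Let $\mathcal H_t^n$ be the finite $\sigma$-field generated by $\lfloor2^n\min(Y_s,n)\rfloor$ for $s\le t$. These fields increase in both $t$ and $n$. Put $Y_t^n=\mathbb E[Y_t\mid\mathcal H_t^n]$. Then

$$\mathbb E[Y_{t+1}^n\mid\mathcal H_t^n]=\mathbb E[Y_{t+1}\mid\mathcal H_t^n]\le Y_t^n,$$

so the finite case applies to $Y^n$. By Lévy's upward theorem, $Y_t^n\to Y_t$ almost surely. Since $\phi$ is bounded and continuous, $\mathbb E\phi(Y_t^n)\to\mathbb E\phi(Y_t)$. Letting $n$ grow slowly enough with $k$ proves part 2. □

### D.2 Concave Potentials

We use the following consequence of Jensen's inequality. If $Y$ is a nonnegative supermartingale and $F$ is bounded, concave and nondecreasing, then

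$$\mathbb EF(Y_t)\le\mathbb EF(Y_s)\qquad(s\le t). \tag{10}$$

The recursion (4) is well defined. Both $(u-1)e^{-u}$ and $u^2e^{-u}$ increase strictly on $[1,2]$ and decrease strictly to $0$ on $[2,\infty)$. The first equals $0$ at $u=1$ and $e^{-2}$ at $u=2$. By induction, $b_m$ and $u_m$ exist and are unique, and $0<D_m<e^{-2}$.

Put $V_0=0$. For $m\ge1$, let $\sigma_m=b_m^2e^{-b_m}$ and $g_m(z)=\sigma_mz-\phi(z)$, and define

$$V_m(z)=g_m\big(\min(z,1/u_m)\big),\qquad H_m(z)=\phi(z)+g_m\big(\min(z,1/b_m)\big).$$

**Lemma D.1 (Potentials).** *The functions $V_m$ and $H_m$ are bounded, concave and nondecreasing. They satisfy $0\le V_m\le D_m$ and*

$$\phi+V_{m-1}\le H_m\le\phi+V_m.$$

*Moreover, $D_m$ increases strictly to $e^{-2}$.*

*Proof.* **Step 1: the shape of $g_m$.** The derivative $\phi'(z)=z^{-2}e^{-1/z}$ increases strictly up to $z=\frac12$ and decreases strictly afterwards. By (4), it equals $\sigma_m$ at the two points $1/u_m<\frac12<1/b_m$.

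Hence $g_m$ is concave on $[0,1/u_m]$, where it increases from $0$ to $D_m$. On $[1/u_m,1/b_m]$, it decreases strictly to $(b_m-1)e^{-b_m}=D_{m-1}$. In particular $D_m>D_{m-1}$. It follows that $b_m$ and $\sigma_m$ increase with $m$, and that $u_m$ decreases.

**Step 2: concavity.** Step 1 gives the stated properties of $V_m$. The function $H_m$ equals $\sigma_mz$ up to $1/b_m$, and equals $\phi+D_{m-1}$ afterwards. The slopes agree at $1/b_m$, and $\phi$ is concave beyond that point. So $H_m$ is bounded, concave and nondecreasing.

**Step 3: the inequalities.** For $z\ge1/u_m$, Step 1 gives

$$V_{m-1}(z)\le D_{m-1}\le H_m(z)-\phi(z)\le D_m=V_m(z).$$

For $z\le1/u_m$, we have $H_m-\phi=V_m$, so it suffices to show $V_m\ge V_{m-1}$. This is clear for $m=1$. For larger $m$, it follows from $\sigma_m\ge\sigma_{m-1}$ and the formula

$$V_m(z)=\max_{0\le z'\le\min(z,1/2)}\big[\sigma_mz'-\phi(z')\big],$$

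which holds for all $m\ge1$ and $z\ge0$ by Step 1.

**Step 4: the limit.** Let $b\le2\le u$ and $\sigma$ be the limits of $b_m$, $u_m$ and $\sigma_m$. The bounded increasing sequence $D_m$ converges, so

$$0=\lim_m(D_m-D_{m-1})=\int_{1/u}^{1/b}\big(\phi'(z)-\sigma\big)\,dz.$$

If $b<u$, the integrand is positive in the interior of the interval. Hence $b=u=2$, and $D_m\to e^{-2}$. □

### D.3 Proof of Theorem 4.2

The function $\chi(u)=e^u-eu^2+u-1$ has positive third derivative, so it has at most three zeros. Two of them are $0$ and $1$. Since $\chi(2)<0$ and $\chi(u)\to\infty$, the third is a number $c>2$, and $\chi\ge0$ on $[c,\infty)$.

**Upper bound.** Take $Y$ from Theorem 4.1, and write $\varepsilon=\mathbb E\phi(Y_s)$. Since $b_1=1$, the potential $H_1$ equals $z/e$ on $[0,1]$ and $\phi$ on $[1,\infty)$. Lemma D.1 and (10) give

$$\mathrm{Err}_k(P_t)\le\mathbb EH_1(Y_t)\le\mathbb EH_1(Y_s).$$

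For $u\ge c$, put

$$\Lambda=\frac{e^{u-1}}{u^2},\qquad M=\frac1{eu}-\Lambda e^{-u}=\frac{u-1}{eu^2}>0.$$

We claim that $H_1-\Lambda\phi\le M$ everywhere.

- On $[0,\frac12]$, this function is concave. It is stationary at $1/u$, where it equals $M$.
- On $[1,\infty)$, it equals $(1-\Lambda)\phi\le\max(0,1-\Lambda)$. This is at most $M$, because $M-(1-\Lambda)=\chi(u)/(eu^2)\ge0$.
- On $[\frac12,1]$, it is convex, so it is bounded by its values at the endpoints.

Hence $\mathrm{Err}_k(P_t)\le\Lambda\varepsilon+M$ for every $u\ge c$.

For $u=c$, we have $\Lambda=r$ and $M=1-r$, which gives the bound $1-r(1-\varepsilon)$ for every $\varepsilon$. For $0<\varepsilon\le e^{-c}$, the choice $u=\ln(1/\varepsilon)$ gives $1/(eu)$. For $\varepsilon=0$, let $u\to\infty$.

**Lower bound.** For $u\ge c$, let $Y_0=1/u$. Let $Y_1=1$ with probability $1/u$, and $Y_1=0$ otherwise. This martingale has

$$\big(\mathbb E\phi(Y_0),\mathbb E\phi(Y_1)\big)=\big(e^{-u},1/(eu)\big),$$

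which gives the curved part of $\Psi$.

For the linear part, toss a biased coin at time $0$. On heads, run this martingale with $u=c$. On tails, stay at a constant $z$. As $z\to\infty$, the resulting pairs approach every point of the segment from $(e^{-c},1/(ec))$ to $(1,1)$. Part 2 of Theorem 4.1, with $z$ growing slowly enough in $k$, supplies the learners. □

### D.4 Proof of Theorem 4.3

**Upper bound.** Take $Y$ from Theorem 4.1. For the $i$-th interval, put $j=m-i+1$. Lemma D.1 and (10) give

$$\mathbb E(\phi+V_{j-1})(Y_{t_i})\le\mathbb EH_j(Y_{t_i})\le\mathbb EH_j(Y_{s_i})\le\mathbb E(\phi+V_j)(Y_{s_i}).$$

The $i$-th drop is therefore at most $\mathbb EV_j(Y_{s_i})-\mathbb EV_{j-1}(Y_{t_i})$. For $i<m$, inequality (10) also gives $\mathbb EV_{j-1}(Y_{s_{i+1}})\le\mathbb EV_{j-1}(Y_{t_i})$. The sum of the drops thus telescopes to at most $\mathbb EV_m(Y_{s_1})\le D_m$.

**Lower bound.** Start at $1/u_m$, and make $0$ absorbing. For $j=m,\dots,1$, take the following steps.

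1. From $1/u_j$, jump to $1/b_j$ with probability $b_j/u_j$, and to $0$ otherwise.
2. If $j>1$, move from $1/b_j$ down to $1/u_{j-1}$.

The first step preserves the mean and the second can only lower the value, so this is a supermartingale. Let $E_m$ be the total change of $\mathbb E\phi(Y)$ over the $m$ steps of the first kind, with $E_0=0$. If $E_{m-1}=D_{m-1}$, then (4) gives

$$E_m=\frac{b_m}{u_m}\big(e^{-b_m}+D_{m-1}\big)-e^{-u_m}=\frac{b_m^2e^{-b_m}}{u_m}-e^{-u_m}=D_m.$$

So $E_m=D_m$ for all $m$, and part 2 of Theorem 4.1 supplies the learners. The limit of $D_m$ is given by Lemma D.1. □

## E DECODING AND MIXING

### E.1 A Pointwise Inequality

The function $(v/u)(e^{-v}-e^{-u})$ is positive on $0<v<u$ and at most $\min\{v,\,u-v,\,1/(eu)\}$. It therefore attains its maximum $\gamma$. The stationarity equations reduce to $v=u/(1+u)$ and $u^2/(1+u)=\ln(1+u)$, whose positive solution is $u\approx1.5366$, $v\approx0.6058$.

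**Lemma E.1.** *For $p\in(0,1]$, $q\in[0,1]$ and $k\ge1$,*

$$\big[(1-p)^k-(1-q)^k\big]_+\le\gamma_k\,\frac qp.$$

*Proof.* The claim is trivial for $q\le p$, so by continuity we may assume $p<q<1$. Write $1-p=e^{-v/k}$ and $1-q=e^{-u/k}$, with $0<v<u$. Then $p\le v/k$ and $1/q\le1+k/u$. Hence

$$\frac pq\,(e^{-v}-e^{-u})\le\Big(\frac vu+\frac vk\Big)(e^{-v}-e^{-u})\le\gamma+\frac{ve^{-v}}k\le\gamma_k.\qquad\square$$

### E.2 Proof of Theorem 5.1

**Upper bounds.** Let $R=Q(y)/P(y)$. Conditioning on $\mathcal F$ gives

$$\mathbb ER=\mathbb E\sum_{a:P(a)>0}Q(a)\le1. \tag{11}$$

Together with Lemma E.1, this proves (5).

The sign of $(1-P(y))^k-(1-Q(y))^k$ does not depend on $k$. Also, $\sum_{k\ge1}(1-p)^k/k=-\ln p$ for $p\in(0,1]$. Moving the positive part inside the expectation therefore bounds the sum in (6) by

$$\mathbb E[\ln R]_+\le\mathbb ER/e\le1/e.$$

**Lower bounds.** For (5), apply (3) with $\lambda=\frac12$ and the pair $(u,v)$ that attains $\gamma$.

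For (6), take the hint model with $\pi=1-1/e$, and let $A\to\infty$. Put

$$q=Q_{w^*/2}(h)=\Theta(A^{-1/2}),\qquad p=\frac{1-\pi}{A-1},\qquad p'=\frac{1-q}{A-1}.$$

By (9), the gain at budget $k$ is at least

$$\tfrac1e\big[(1-p)^k-(1-p')^k\big]-(1-q)^k.$$

We sum this with weights $1/k$ over $k>K=\lfloor A^{3/4}\rfloor$. Over all $k\ge1$, the weighted sum of the bracket is $\ln(p'/p)\to1$. The terms with $k\le K$ contribute at most $Kp'\to0$. Finally, $\sum_{k>K}(1-q)^k/k\le e^{-qK}/q\to0$. The sum in (6) therefore tends to $1/e$. □

### E.3 Proof of Proposition 5.2

**Upper bound.** Let $S$ be the oracle's list. Discarding the successes of sampling outside $S$ bounds the gap by

$$\mathbb E\sum_{a\in S}P(a)(1-P(a))^k\le k\max_{p\in[0,1]}p(1-p)^k=\Big(\frac k{k+1}\Big)^{k+1}.$$

**Lower bound.** Let $S$ be a uniformly random $k$-subset of a large set $\mathcal A$, and let $y$ be uniform on $S$. The model emits $L\ge2$ independent uniform tokens from an alphabet of size $k$, followed by an answer determined by this trace. The map from traces to answers is uniformly random among those that give each answer in $S$ exactly $k^{L-1}$ traces. It is independent of $y$ given $S$.

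The answer marginal is uniform on $S$, which is also the posterior of $y$ given the model. The oracle always succeeds.

Queries at incomplete traces reveal nothing. Suppose the decoder has queried $j<k$ distinct complete traces without seeing $y$. Whichever new trace it chooses, the answer is $y$ with conditional probability $k^{L-1}/(k^L-j)$. If it never sees $y$, then by symmetry $y$ is uniform on the unseen elements of $\mathcal A$. Its success probability is thus at most

$$1-\Big(1-\frac{k^{L-1}}{k^L-k}\Big)^k+\frac k{|\mathcal A|-k}.$$

This tends to $1-(1-1/k)^k$ as $L$ and $|\mathcal A|$ grow. □

### E.4 Proof of Theorem 6.1

**Calibration bound.** The function $f(p)=1-(1-p)^k$ is concave and increasing, with $f(0)=0$ and $f\le1$. So $f(p)/p$ is nonincreasing, and for all $p,q\in[0,1]$,

$$-[p-q]_+\le p\,\big(f(q)-f(p)\big)\le[q-p]_+.$$

Apply this with $p=P_i(a)$ and $q=Q_i(a)$, sum over $a$, and take expectations. The result is

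$$\big|\text{Pass@}k(Q_i)-\text{Pass@}k(P_i)\big|\le\eta_i,$$

with no dependence on $k$. The pair $(P_0,P_1)$ is a Bayesian learner. By Theorem 4.2, or by Proposition 2.1 when $k=1$,

$$\text{Pass@}k(Q_1)+\eta_1\ge r\big(\text{Pass@}k(Q_0)-\eta_0\big).$$

Since $r<1$, this implies (7).

**Mixture bound.** Finite log-loss gives $Q_1(y)>0$ almost surely, so $\Delta<1$ and $0<\lambda<1$. Put

$$R=\frac{Q_0(y)}{Q_1(y)},\qquad Z=\big[(1-Q_1(y))^k-(1-Q_0(y))^k\big]_+.$$

Then $0\le Z\le1$ and $\mathbb EZ\ge\Delta$. Lemma E.1 gives $R\ge Z/\gamma_k$.

The mixture lowers the log-loss by $\mathbb E\ln(1-\lambda+\lambda R)$. By concavity of the logarithm and the choice of $\lambda$,

$$\ln(1-\lambda+\lambda R)\ge\ln\Big(1-\lambda+\frac{\lambda Z}{\gamma_k}\Big)\ge Z\ln\frac\Delta{\gamma_k}+(1-Z)\ln\frac{1-\Delta}{1-\gamma_k}.$$

The right side is affine and increasing in $Z$, so its expectation is at least the expression in (8). That expression is the relative entropy between two distinct Bernoulli laws, and is therefore positive. □
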